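# Covert Communication via Channel State Information When the State Distribution Is Not Exactly Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covert communication over a finite state-dependent channel when the terminals know the distribution of the i.i.d. state only to within an arbitrarily small neighborhood. The code must be covert for every distribution in that neighborhood. The nominal state distribution and the innocent output distribution are assumed to have full support. Although the transmitter observes the state and can estimate its distribution, the uncertainty can lower the capacity, even to zero. It also makes the capacity depend on the relative entropy δ allowed at the warden.

For δ = 0 and almost every nominal distribution, we find the capacity with non-causal, causal, and strictly causal state information. It is the known-distribution formula with one added matrix inequality. For non-causal information and an innocent output interior to the set of reachable outputs, we find the exact capacity at every δ > 0. A finite δ then restores the known-distribution capacity. With causal or strictly causal information no finite δ does so, whenever the matrix inequality costs rate and the key is not a constraint. The results cover every key rate when both terminals see the state, and an unlimited key when only the transmitter does.

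## I. Introduction

In covert communication a message must be delivered reliably while the observations of a warden look as if only an innocent symbol had been sent. Most memoryless channels carry only $O(\sqrt n)$ covert bits in $n$ uses [2], [3]. Lee *et al.* [4] showed that channel state information (CSI) at the transmitter can make the rate positive. ZivariFard, Bloch, and Nosratinia [1] showed that the state can also replace the secret key, and derived the capacity when both terminals observe it. Later work treats action-dependent states [5] and the geometry of channels with positive covert rate [6].

In these results covertness reduces to matching the warden's single-letter distribution to the innocent one. That match is computed from the exact state distribution, and an error of order $n^{-1/2}$ is already visible to the warden.

Unknown statistics have been studied in other forms. Uncertainty on the warden's side can produce positive rates [7]. An unknown warden channel with a fixed innocent output is treated in the square-root regime in [8], and an unknown message source with a known target distribution in [9]. Closest to the present setting are the stegosystems of Ryabko and Ryabko [10], which imitate an unknown memoryless source over a noiseless channel, and sample amplification [11], which asks how many extra samples of an unknown distribution can be faked. Neither has channel noise between the imitator and the observer.

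This paper asks whether observing the state is a substitute for knowing its distribution. In general it is not. The warden's histogram fluctuates partly because the states do and partly because the channel is noisy. A transmitter who knows the state distribution can cancel the first part to make room for more of the second. Otherwise she cannot tell a fluctuation from a change of distribution, and the Cramér–Rao bound prevents the cancellation. Hence *her inputs must not make the warden's channel noisier than silence does*, in the order of covariance matrices.

We show that, for almost every nominal distribution, this is the only additional condition at δ = 0. For non-causal CSI and an interior innocent output, we also determine the exact cost of violating it. The main difficulty is causal achievability, where the transmitter must keep learning the distribution without letting her estimation error show.

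## II. Preliminaries

Alphabets are finite and logarithms are natural. We write $\mathbb H,\mathbb I,\mathbb D$ for entropy, mutual information, and relative entropy.

The channel $W_{Y,Z|X,S}$ is known to all parties, and $W(z|x,s)$ denotes the warden's marginal. The states are i.i.d. with distribution $\theta$. With innocent symbol $x_0$, let
$$Q_\theta(z)=\sum_s\theta(s)W(z|x_0,s).$$
The nominal state distribution is $Q_S$, and $Q_0$ is $Q_\theta$ at $\theta=Q_S$. Both have full support. Let $\mathcal B_r$ be the closed Euclidean ball of distributions of radius $r$ around $Q_S$.

The message $M$ is uniform, and $M$, the key $K$, and the states are independent. The input $X_i$ is a function of $(M,K)$ and of $S^n$, $S^i$, or $S^{i-1}$. These cases are non-causal (NC), causal (C), and strictly causal (SC) CSI. There are two models for the receiver.

- **TR:** the decoder sees $(Y^n,S^n,K)$, and the key has rate $R_K\ge0$.
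- **T:** the decoder sees $(Y^n,K)$, and the key is unlimited shared randomness.

A rate $R$ is *δ-achievable* if, for every $\epsilon>0$, there are $r>0$ and codes of rate at least $R-\epsilon$, with key rate at most $R_K+\epsilon$ in model TR, such that
$$\sup_{\theta\in\mathcal B_r}\mathbb P_\theta(\hat M\ne M)\to0,\qquad \limsup_n\sup_{\theta\in\mathcal B_r}\mathbb D(P^\theta_{Z^n}\|Q_\theta^{\otimes n})\le\delta .$$
The supremum of such rates is $C(\delta)$. Thus $R_K=0$ allows a key of negligible rate, as do the block-Markov schemes of [1].

For a distribution $P$ of $(S,X)$, define
$$A(P)_{z,z'}=\frac{\mathbb E_P[W(z|X,S)\,W(z'|X,S)]}{\sqrt{Q_0(z)Q_0(z')}}.$$
Let $A_0$ be this matrix for $S\sim Q_S$ and $X=x_0$. If $P_Z=Q_0$, then $0\preceq A(P)\preceq I$ and $A(P)$ fixes the vector $\sqrt{Q_0}$. With $w_f(x,s)=\sum_zW(z|x,s)f(z)$ and $y=\sqrt{Q_0}\,f$, we have $y^{\mathsf T}A(P)y=\mathbb E_Pw_f^2$.

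For a symmetric matrix $\Lambda$ with eigenvalues $\lambda_j$, put
$$\Phi(\Lambda)=\frac12\sum_{\lambda_j>0}\big(\lambda_j-\ln(1+\lambda_j)\big).$$
Then $\Phi(A_0-A(P))=0$ if and only if
$$\mathbb E_P\,w_f(X,S)^2\ \ge\ \mathbb E\,w_f(x_0,S)^2\quad\text{for all }f:\mathcal Z\to\mathbb R. \tag{1}$$
Given $P_Z=Q_0$, this says that $\mathbb E\operatorname{Var}(f(Z)|X,S)$ is no larger than under silence.

In each setting below we specify a rate $J(\pi)$ and a compact set $\mathcal D$ of input rules $\pi$. With $P$ the distribution induced by $Q_S$ and $\pi$, define
$$C^\circ=\max_{\pi\in\mathcal D}J(\pi),\qquad F(\delta)=\max\{J(\pi):\pi\in\mathcal D,\ \Phi(A_0-A(P))\le\delta\}. \tag{2}$$

We use two hypotheses.

- $Q_0$ is *interior* if every distribution on $\mathcal Z$ near $Q_0$ equals $P_Z$ for some $Q_SP_{X|S}$.
- $Q_S$ is *regular* if near $Q_S$ there is a $C^1$ map $\theta\mapsto\pi_\theta$, with constant support, such that $\pi_\theta$ attains $F(0)$ when $\theta$ is taken as nominal.

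**Lemma 1.** In each setting, every $Q_S$ outside a closed set of measure zero is regular.

*Proof.* The set of pairs ($\theta$, maximizer) is definable in the real exponential field, which is o-minimal [12]. Definable choice and $C^1$ cell decomposition [13, Chs. 6–7] give a selection that is $C^1$, with constant support, on each of finitely many cells. The union of the non-open cells has a closure of measure zero. ∎

**Lemma 2** (van Trees inequality [14]). Let $h\in\mathbb R^d$ have a smooth, compactly supported density with Fisher information $\epsilon I$. If the data have Fisher information at most $jI$ at every $h$, then every estimator satisfies $\mathbb E(\hat\mu-v\cdot h)^2\ge|v|^2/(j+\epsilon)$.

## III. Channel State Information at the Transmitter and the Receiver

Let $J=\mathbb I(X;Y|S)$, and let $\mathcal D$ consist of the $\pi=P_{X|S}$ such that
$$P_Z=Q_0,\qquad R_K+\mathbb H(S|Z)\ge\mathbb I(X;Z|S)-\mathbb I(X;Y|S). \tag{3}$$
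For strictly causal CSI, $\pi$ must not depend on $s$. At $R_K=0$, $C^\circ$ is the known-distribution formula of [1, Thms. 1–3], with the key inequality closed.

### A. Non-Causal Channel State Information

**Theorem 1.** For all $\delta\ge0$, $C_{\text{NC-TR}}(\delta)\le F(\delta)$. Equality holds if $\delta>0$ and $Q_0$ is interior, or if $\delta=0$ and $Q_S$ is regular.

**Remark 1** (Interpretation). On the complement of $\sqrt{Q_0}$, the warden's normalized histogram has covariance $I$ under silence. During communication its covariance is at least $I+A_0-A(P)$. Deficits can be filled by dithering, and $\Phi$ is the Gaussian relative entropy of the excess.

Since $A_0-A(P)\preceq A_0$, comparing eigenvalues on that complement gives $F(\delta)=C^\circ$ once
$$\delta\ge\tfrac12(1-\ln2)\,(\min\{|\mathcal S|,|\mathcal Z|\}-1). \tag{4}$$

### B. Causal and Strictly Causal Channel State Information

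**Theorem 2.** With causal or strictly causal CSI, $C(\delta)\le F(\delta)$ for all $\delta\ge0$. If $Q_S$ is regular, then $C(0)=F(0)$.

Causal and non-causal CSI therefore give the same capacity at $\delta=0$ for regular $Q_S$, as they do when the distribution is known. A positive $\delta$ can separate them.

**Theorem 3.** Suppose that $F(0)<C^\circ$ and that the key inequality in (3) holds for every $\pi$, as it does if $Y=Z$ or $R_K\ge\ln|\mathcal Z|$. With causal or strictly causal CSI, there are $c_1,c_2>0$ such that
$$C(\delta)\le C^\circ-c_1e^{-c_2\delta}\quad\text{for all }\delta\ge0 .$$

A causal transmitter pays the cost $\Phi$ again at every time scale, whereas a non-causal one pays it once. Achievability is proved in Appendices A–C and the converses in Appendix D.

**Remark 2** (Size of the uncertainty). The converses hold for shrinking radii $r_n$ as long as $r_n\sqrt n\to\infty$. If $r_n\sqrt n\to0$, a memoryless input rule has divergence $O(nr_n^2)$, and Lemma 3 below gives the rate $C^\circ$.

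## IV. Channel State Information Only at the Transmitter

Let $\pi=P_{U|S}$, $X=x(U,S)$, $J=\mathbb I(U;Y)-\mathbb I(U;S)$, and $\mathcal D=\{\pi:P_Z=Q_0\}$. The alphabet $\mathcal U$ depends on the timing.

- **NC:** $\mathcal U$ consists of $|\mathcal X||\mathcal S|+1$ copies of each map $\mathcal S\to\mathcal X$.
- **C:** $\mathcal U=\mathcal X^{\mathcal S}$, and $\pi$ does not depend on $s$.
- **SC:** $\mathcal U=\mathcal X$, and $\pi$ does not depend on $s$.

In the first two cases $C^\circ$ is the long-key capacity of [4].

**Theorem 4.** With these definitions and an unlimited key, Theorems 1–3 hold in model T. The hypothesis on the key inequality in Theorem 3 is not needed.

The appendices treat both models together.

## V. Examples

For binary $Z$ and $P_Z=Q_0$, the only eigenvalue of $A_0-A(P)$ that can be nonzero is
$$\lambda=\frac{\mathbb E\operatorname{Var}(Z|X,S)-\mathbb E\operatorname{Var}(Z|x_0,S)}{\operatorname{Var}Z}.$$

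### A. Binary Additive State with an Unreliable Input

Let $S$ be nominally uniform on $\{0,1\}$, let $x_0=0$, and let $Y=Z=S\oplus XN$, where $N\sim\mathrm{Bern}(p)$ is independent and unobserved. For $p=1$ this is the channel of [1, Prop. 1].

**Proposition 1.** If $p=1$, then $C_{\text{NC-TR}}(0)=C_{\text{C-TR}}(0)=\ln2$. If $0<p<1$, then
$$C_{\text{NC-TR}}(\delta)=\max_{a\in[0,1]}\{\mathbb H_b(ap)-a\mathbb H_b(p):\ \Phi(4ap(1-p))\le\delta\},$$
which is zero at $\delta=0$. In that case also $C_{\text{C-TR}}(\delta)<C_{\text{NC-TR}}(\delta)$ for all $\delta\ge(1-\ln2)/2$.

*Proof.* For $p=1$, take $X=U\oplus S$ with $U\sim\theta$ independent of $S$. This rule is optimal and shows regularity.

For $p<1$, the condition $P_Z=Q_0$ forces $\pi(1|0)=\pi(1|1)=a$. Then $J=\mathbb H_b(ap)-a\mathbb H_b(p)$ and $\lambda=4ap(1-p)$, and $Q_0$ is interior. Apply Theorems 1 and 3 together with (4). ∎

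**Remark 3** (Regularity is needed). Take $p=1$ and strictly causal CSI. Then $F(0)=\ln2$. For non-uniform $\theta$, however, only $X=0$ matches the innocent output, so $C(0)=0$.

### B. Inputs That Serve Only to Remove Noise

Let $S\sim\mathrm{Bern}(\zeta)$ with $1/4<\zeta<3/4$, and let $W(1|x_0,s)=1/4+s/2$. Two control inputs force $Z=0$ and $Z=1$, respectively. Two data inputs make $Z$ a fair coin and deliver one bit noiselessly to the receiver. Under the three non-data inputs, $Y$ is a fair coin.

**Proposition 2.** In all six settings, $C^\circ=(1-|\zeta-\tfrac12|)\ln2$ and $C(0)=\tfrac34\ln2$.

*Proof.* If the data inputs have total probability $a$, then $J\le a\ln2$. Equality holds when they are equiprobable and $X$ is independent of $S$. With $q=1/4+\zeta/2$, matching the output requires $a\le2\min\{q,1-q\}$, and (1) requires $a/4\le3/16$.

Each bound on $a$ is attained using only data and control inputs. For the second, the control probabilities are $5/8-q$ and $q-3/8$, which also shows regularity. The key inequality holds because $\mathbb I(X,S;Z)\le(1-a)\ln2<J$. ∎

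Without CSI the input distribution cannot depend on $\theta$. Matching $Q_\theta$ on an interval then forces $X=x_0$, and the capacity is zero. So strictly causal CSI helps here even with an unlimited key.

## VI. Conclusion

Observing the state does not replace knowing its distribution. For almost every nominal distribution, the loss at $\delta=0$ is described exactly by (1). For non-causal CSI and interior $Q_0$, the loss at every $\delta>0$ is described exactly by $\Phi$. We have not determined the causal capacities for $\delta>0$, the capacities when the regularity or interiority hypothesis fails, or the effect of a limited key in model T.

## Appendix A: From Policies to Codes

In model TR put $U=X$. Write $W(z|u,s)$ for $W(z|x(u,s),s)$, and let $u_0$ be a letter that always produces $x_0$.

A *policy* is a sequence of conditional distributions $\Pi(u^n|s^n)$. It is unrestricted in the NC settings, causal in C-TR, and strictly causal in the other three. Its output distribution is $P_\Pi^\theta$. Call $\Pi$ *η-close* to $\pi$ if, for large $n$,
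$$\Pi(u^n|s^n)\le e^{n\eta}\pi^{\otimes n}(u^n|s^n) \tag{5}$$
and, in the strictly causal case, $\Pi(u_i|u^{i-1},s^{i-1})\ge(1-\eta)\pi(u_i)$ for $i>\eta n$.

**Lemma 3.** Let $\pi$ satisfy $P_Z=Q_0$, and let $0<R<J(\pi)$. In model TR, let $R'\ge0$ satisfy $R+R'>\Delta$, where $\Delta=\mathbb I(X,S;Z)-\mathbb H(S)$. There are $\eta,r>0$ such that every η-close policy yields codes of rate $R$ (and key rate $R'$) for which, uniformly on $\mathcal B_r$, the error probability vanishes and
$$\mathbb D(P^\theta_{Z^n}\|Q_\theta^{\otimes n})-\mathbb D(P^\theta_\Pi\|Q_\theta^{\otimes n})\to0 .$$

The key inequality in (3) is exactly $R_K+J\ge\Delta$.

*Proof.* Choose $\gamma$ small, then $\eta$ much smaller, then $r$ such that $\theta\le e^\eta Q_S$ on $\mathcal B_r$. By (5), any event has probability under the policy at most $e^{2n\eta}$ times its probability under the nominal i.i.d. law. Hence deviations of size $n\gamma$ in sums of bounded single-letter functions remain exponentially unlikely.

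**Model TR.**

*Codebook generation.* For non-causal CSI, draw $x^n(m,k,s^n)\sim\Pi(\cdot|s^n)$ independently for all $(m,k,s^n)$. Otherwise draw an independent tree for each $(m,k)$. The symbol $x_i$ at node $s^i$ (or $s^{i-1}$ for SC) is drawn from $\Pi$ given the symbols on the path to that node.

*Decoding.* The receiver seeks the unique $m$ such that
$$\sum_i\ln\frac{W_{Y|X,S}(y_i|x_i,s_i)}{P_{Y|S}(y_i|s_i)}>n(J-\gamma).$$
By (5), a wrong codeword passes with probability at most $e^{-n(J-\gamma-\eta)}$. The expected error probability is thus exponentially small.

*Covert analysis.* We adapt the Jensen argument of [15]. Fix $\theta$, and let $\hat P$ be the output distribution of the random code. By convexity,
$$\mathbb E\sum_{z^n}\sqrt{\hat P(z^n)P_\Pi(z^n)}\ge\mathbb E\,\Gamma^{-1/2},\qquad \Gamma=\frac{\mathbb E[\hat P(Z^n)\mid M,K,S^n,X^n,Z^n]}{P_\Pi(Z^n)} .$$

The other pairs $(m,k)$ contribute at most $1$ to $\Gamma$. For the true pair, group the state sequences $\tilde s^n$ by the length $t$ of their common prefix with $S^n$. In the NC case put all $\tilde s^n\ne S^n$ in group $0$.

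The codewords in group $t$ share a prefix with $X^n$. Its length is $t$, or $\min\{t+1,n\}$ for SC. Let $L_t$ be the ratio of the $\pi$-probability of this prefix to its $\Pi$-probability, so that $\mathbb EL_t\le1$.

By (5), the rest of such a codeword has conditional probability at most $e^{n\eta}L_t\prod\pi(\tilde x_i|\tilde s_i)$. Summing over each later pair $(\tilde s_i,\tilde x_i)$ gives a factor $Q_0(Z_i)$. The extra shared position for SC costs at most $1/\min Q_0$. Therefore
$$\Gamma\le1+\frac{e^{2n\eta}}{|\mathcal M||\mathcal K|\min Q_0}\cdot\frac{Q_0^{\otimes n}(Z^n)}{P_\Pi(Z^n)}\sum_{t=0}^nL_t\prod_{i\le t}\frac{Q_S(S_i)W(Z_i|X_i,S_i)}{Q_0(Z_i)} .$$

Outside an exponentially unlikely event, Markov's inequality bounds $Q_0^{\otimes n}/P_\Pi$ and every $L_t$ by $e^{n\eta}$. Likewise, Hoeffding's inequality bounds every product by $e^{n(\max\{\Delta,0\}+\gamma)}$. Since $R+R'>\max\{\Delta,0\}$, the expected total variation between $\hat P$ and $P_\Pi$ is exponentially small.

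All probabilities are $O(n)$-Lipschitz in $\theta$. A union bound over an $n^{-4}$-net therefore gives one code with error probability and total variation $O(n^{-3})$ on all of $\mathcal B_r$. Continuity of entropy then gives the claim about divergences.

**Model T.** The key contains i.i.d. $P_U^{\otimes n}$ codewords and the encoder's auxiliary randomness. We make $U^n$ follow $\Pi$ exactly, so the two divergences are equal.

*Causal and strictly causal encoding.* There is one codeword per message. For $i\le\eta n$, sample from $\Pi$. For $i>\eta n$, send the codeword symbol with probability $1-\eta$, and otherwise sample from $(\Pi(\cdot|\text{past})-(1-\eta)\pi)/\eta$. With high probability at most $3\eta n$ symbols differ from the codeword.

*Non-causal encoding.* We use rejection sampling, as in [16]. Each message has an infinite list of codewords. Let
$$\mathcal T=\{(u^n,s^n):\pi^{\otimes n}(u^n|s^n)\le e^{n(\mathbb I(U;S)+\gamma)}P_U^{\otimes n}(u^n)\},\qquad E=e^{n(\mathbb I(U;S)+\gamma+\eta)}.$$
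With probability $p=\Pi(\mathcal T|s^n)$, scan the list and accept $u^n$ with probability $\mathbf 1_{\mathcal T}\Pi(u^n|s^n)/(E\,P_U^{\otimes n}(u^n))$. Otherwise sample from $\Pi$ conditioned on $\mathcal T^c$, which happens with vanishing probability. The accepted index has mean $E/p$. So the probability of scanning beyond $Ee^{n\gamma}$ is at most $e^{-n\gamma}$.

*Decoding.* The receiver seeks the unique message with a codeword whose joint type with $y^n$ is within $\gamma$ of $P_{UY}$. In the NC case it examines the first $Ee^{n\gamma}$ codewords of each list. The true codeword passes with high probability. Codewords of other messages are independent of $Y^n$, and each passes with probability at most $e^{-n(\mathbb I(U;Y)-o_\gamma(1))}$. ∎

It remains to construct policies for near-optimal $\pi$. Small changes in $J$ and $\Delta$ are absorbed by the $\epsilon$ in the definition of achievability.

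## Appendix B: Achievability for δ = 0

Take the family $\pi_\theta$ given by regularity, and mix it with a small fixed amount of $u_0$. It still produces the output $Q_\theta$ and satisfies (1) at each $\theta$. Given $\eta$, we construct an η-close policy whose divergence vanishes uniformly on a ball.

*Training.* Fix a small $\kappa>0$. Send $u_0$ for the first $n_0=\lceil\kappa n\rceil$ uses. Let $\alpha$ be the point of $\mathcal B_r$ nearest to the type of $S^{n_0}$.

Let $d=|\mathcal S|-1$, and choose $g:\mathcal S\to\mathbb R^d$ with mean zero and identity covariance under $\alpha$. For some $h\in\mathbb R^d$ and a function $q$,
$$\theta=\alpha\,(1+h\cdot g),\qquad Q_\theta=Q_\alpha\,(1+h\cdot q),\qquad Q_\alpha(z)q(z)=\sum_s\alpha(s)g(s)W(z|x_0,s).$$
Here $|h|=O(r)$ always, and $\mathbb E|h|^j=O(n_0^{-j/2})$ for $j=2,3$. Let $\mathbb E_\alpha$ refer to the law $P_\alpha=\alpha\pi_\alpha W$.

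*Two auxiliary functions.* Let $c(u,s)$ be the gradient of $\ln\pi_\theta(u|s)$ in $h$ at $h=0$. Differentiating the normalization and the output constraint gives
$$\mathbb E_\alpha[c|S]=0,\qquad\mathbb E_\alpha[g+c\,|Z]=q(Z). \tag{6}$$

Next, Bessel's inequality and (1) give, for every $f$,
$$|\mathbb E_\alpha[q(Z)f(Z)]|^2=|\mathbb E_\alpha[g(S)w_f(x_0,S)]|^2\le\mathbb E_\alpha w_f(X,S)^2 .$$
So $w_f\mapsto\mathbb E_\alpha[qf]$ is a well-defined contraction from a subspace of $L^2(\alpha\pi_\alpha)$ to $\mathbb R^d$. Extend it by zero on the orthogonal complement, as in Douglas's lemma [17]. Its representing function $\tau_0(u,s)$ satisfies $\mathbb E_\alpha[\tau_0|Z]=q$ and $\mathbb E_\alpha\tau_0\tau_0^{\mathsf T}\preceq I$.

With an independent vector $\nu$ of uniform signs, put $\tau=\tau_0+(I-\mathbb E_\alpha\tau_0\tau_0^{\mathsf T})^{1/2}\nu$. Then
$$\mathbb E_\alpha[\tau|Z]=q(Z),\qquad\mathbb E_\alpha\tau\tau^{\mathsf T}=I. \tag{7}$$
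Write $\omega=(s,u,\nu)$, $\psi(\omega)=g-\tau$, and $B=\mathbb E_\alpha[\psi(g+c)^{\mathsf T}]$. Note that $\mathbb E_\alpha\psi=0$. All these quantities are bounded uniformly in $\alpha$.

*The policy.* Let $L=\kappa^2n$, and let $[v]=v\mathbf 1\{|v|\le\rho\}$ for a small constant $\rho$. Index the remaining uses by $i=1,\dots,k$. Draw $\xi_0\sim\mathcal N(0,I/L)$, and with fresh signs $\nu_i$ set
$$U_i\sim\pi_\alpha(u|S_i)\big(1+[\xi_{i-1}]\cdot c(u,S_i)\big),\qquad \xi_i=\xi_{i-1}+\frac{\psi(\omega_i)-B\xi_{i-1}}L .$$
The vector $\xi_i$ is a deliberately noisy running estimate of $h$.

The policy is causal, and it is strictly causal if $\pi_\theta$ does not depend on $s$. It is η-close when $\rho,r,\kappa$ are small. We also take $r$ so small that $|h|\le\rho/4$.

The conditional mean of $\psi(\omega_i)-B\xi_{i-1}$ is $O(|h|+|\xi_{i-1}|)$, and the centered increments are bounded. The martingale moment inequality and Gronwall's lemma give
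$$\max_i\mathbb E|\xi_i|^3=O_\kappa(n^{-3/2}). \tag{8}$$

*Covert analysis.* Condition on the training block. We compare the true path with a path generated backward in time, a device from stochastic thermodynamics [18].

In the reference law, draw $\xi_k\sim\mathcal N(h,I/L)$. For $i=k,\dots,1$, draw $Z_i\sim Q_\theta$ independently. Then draw $\omega_i$ from $P_\alpha(\omega|Z_i)(1+\ell_i)$, where
$$\ell_i=h\cdot(g+c-q)+[\xi_i-h]\cdot(\psi+c),$$
and solve the recursion for $\xi_{i-1}$. By (6) and (7) this is a probability law for small $\rho$. Under it, $Z^k\sim Q_\theta^{\otimes k}$.

By data processing, the conditional divergence of $Z^k$ from $Q_\theta^{\otimes k}$ is at most the divergence between the two path laws. The latter equals $\frac L2|h|^2+\sum_i\mathbb E\sigma_i$. Writing $\xi=\xi_{i-1}$ and $e=\xi-h$,
$$\sigma_i=\frac L2\big(|\xi_i-h|^2-|e|^2\big)-\ln\det\Big(I-\frac BL\Big)+\ln\frac{(1+h\cdot g)(1+[\xi]\cdot c)}{(1+h\cdot q)(1+\ell_i)} .$$

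Let $\varepsilon=|h|+|\xi|+L^{-1/2}$. If $|\xi|>\rho/2$, then $|\sigma_i|=O(1+|\xi|^2)=O(\varepsilon^3)$.

Otherwise no truncation is active for large $n$. Put $a=h\cdot g+\xi\cdot c$ and $\ell=a+e\cdot\psi-h\cdot q$, so that
$$\ell_i=\ell+\psi\cdot(\psi+c)/L+O(\varepsilon^3).$$
In the Taylor expansion of $\sigma_i$, the first-order terms sum to $e\cdot\psi+a-h\cdot q-\ell=0$. Hence $\sigma_i=\sigma'+\sigma''/L+O(\varepsilon^3)$, with
$$\sigma'=-e\cdot B\xi+\tfrac12\big[\ell^2+(h\cdot q)^2-(h\cdot g)^2-(\xi\cdot c)^2\big],$$
$$\sigma''=\tfrac12|\psi|^2+\operatorname{tr}B-\psi\cdot(\psi+c).$$

Both terms have mean zero under $P_\alpha$. To see this, note that (6) and (7) make $\ell$ orthogonal to $h\cdot q$, and $h\cdot g$ orthogonal to $\xi\cdot c$. Also $e\cdot B\xi=\mathbb E_\alpha[(e\cdot\psi)(a+e\cdot g)]$. Therefore
$$\mathbb E_\alpha\sigma'=\mathbb E_\alpha\big[-(e\cdot\psi)(a+e\cdot g)+\tfrac12(a+e\cdot\psi)^2-\tfrac12a^2\big]=\tfrac12\mathbb E_\alpha\big[(e\cdot\tau)^2-(e\cdot g)^2\big]=0,$$
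$$\mathbb E_\alpha\sigma''=\mathbb E_\alpha\big[\psi\cdot g-\tfrac12|\psi|^2\big]=\tfrac12\mathbb E_\alpha\big[|g|^2-|\tau|^2\big]=0 .$$

The true conditional law of $(\omega_i,Z_i)$ differs from $P_\alpha$ by $O(\varepsilon)$, and $\sigma'+\sigma''/L=O(\varepsilon^2)$. So $\mathbb E[\sigma_i|\text{past}]=O(\varepsilon^3)$ in all cases.

The training outputs are exactly innocent. The chain rule, convexity, and (8) now give
$$\sup_{\theta\in\mathcal B_r}\mathbb D(P^\theta_\Pi\|Q_\theta^{\otimes n})\le O(L/n_0)+O_\kappa(n^{-1/2})=O(\kappa)+O_\kappa(n^{-1/2}).$$
Neither $r$ nor $\rho$ depends on $\kappa$. Letting $\kappa\to0$ slowly with $n$ and applying Lemma 3 proves all the claims for $\delta=0$. ∎

## Appendix C: Achievability for Non-Causal CSI and δ > 0

Since $Q_0$ is interior, some full-support rule has output $Q_0$. Mix an optimal $\pi$ first with a little $u_0$, and then with still less of that rule. We may thus assume that $\pi$ has full support and that $\Phi(\Lambda)<\delta$, where $\Lambda=A_0-A(P)$. Write $\Lambda=\Lambda_+-\Lambda_-$ for its positive and negative parts.

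Interiority also makes the affine map $\pi\mapsto P_Z$ of full rank. So on a neighborhood $\mathcal O$ of $(Q_S,Q_0)$ there is a continuous rule $\pi[\theta,q]$ with output $q$ under $\theta$, and with $\pi[Q_S,Q_0]=\pi$.

*The policy.* As in the sufficiency method of [11], we first choose a type and then a sequence.

1. Pick $k=\lceil(1-\kappa)n\rceil$ active positions uniformly at random, and send $u_0$ elsewhere.
2. Let $\hat\theta$ be the type of the active states. Draw $G\sim\mathcal N(0,\Lambda_-)$, and put $q=Q_{\hat\theta}+k^{-1/2}\sqrt{Q_0}\,G$, with the product taken entrywise.
3. Round $\pi[\hat\theta,q]$ to a conditional type, changing each count by at most one. Use $\pi$ instead if $(\hat\theta,q)\notin\mathcal O$.
4. Draw the active inputs uniformly from that conditional type class.

The class has probability at least $n^{-O(1)}$ under the unrounded product rule. So (5) holds for small $\mathcal O$ and $\kappa$. For small $r$, the event $(\hat\theta,q)\notin\mathcal O$ is exponentially unlikely on $\mathcal B_r$.

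*Covert analysis.* The sequence $Z^n$ is exchangeable. Its divergence therefore equals that of its count vector $N$ from the multinomial law $\mathrm{Mult}$.

Take any $\theta_n\to\theta$ in $\mathcal B_r$, and let $\hat N=(N-nQ_{\theta_n})/\sqrt{nQ_{\theta_n}}$. It has bounded fourth moments. Up to a negligible term, it is the sum of the fluctuations of the silent outputs, the active state type, the dither, and the active channel noise.

By the central limit theorem, applied conditionally for the last part, $\hat N$ tends in law to $\mathcal N(0,\Sigma_\theta)$ on the complement of $\sqrt{Q_\theta}$. The matrix $\Sigma_\theta$ is continuous in $\theta$, is at least $\kappa I$, and satisfies
$$\Sigma_{Q_S}=\kappa I+(1-\kappa)\big(A_0+\Lambda_-+I-A(P)\big)=I+(1-\kappa)\Lambda_+ .$$

Let $d'=|\mathcal Z|-1$. The silent counts form an independent multinomial summand of $N$. Its uniform local limit theorem, together with the weak convergence of the other summand, gives a uniform local limit theorem for $N$. In particular $P_N=O(n^{-d'/2})$.

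Stirling's formula gives $\mathrm{Mult}(N)\ge n^{-d'/2}e^{-O(1+|\hat N|^2)}$. Hence $\ln(P_N/\mathrm{Mult})$ is at most $O(1+|\hat N|^2)$. It also converges locally uniformly to the logarithm of the ratio of the Gaussian densities. By uniform integrability,
$$\limsup_n\mathbb D(P^{\theta_n}_\Pi\|Q_{\theta_n}^{\otimes n})\le\mathbb D(\mathcal N(0,\Sigma_\theta)\|\mathcal N(0,I)).$$
At $\theta=Q_S$ the right side is $\Phi((1-\kappa)\Lambda)<\delta$. It stays below $\delta$ on a small ball, and Lemma 3 completes the proof. ∎

## Appendix D: Converse Proofs

Fix $\epsilon>0$ and codes as in the definition of achievability. Choose $g:\mathcal S\to\mathbb R^{|\mathcal S|-1}$ with mean zero and identity covariance under $Q_S$. Let $h$ have a prior as in Lemma 2, and set
$$\theta_h=Q_S(1+h\cdot g/\sqrt n).$$
For large $n$, every $\theta_h$ lies in $\mathcal B_r$.

For a window $\mathcal W=(an,bn]$, let $P^h_{\mathcal W}$ be the time average of the laws of $(S_i,X_i)$. Pass to a subsequence along which $P^h_{\mathcal W}$ converges in distribution for each of the finitely many windows used. Let $P_{\mathcal W}$ be the mean of the limit.

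The divergence is bounded, and it is superadditive against a product law. So the limit almost surely has state marginal $Q_S$ and output marginal $Q_0$.

### A. The Cost of a Window

**Lemma 4.** If the inputs in $\mathcal W$ depend on the states only through $S^{\lfloor bn\rfloor}$, then
$$\liminf_n\mathbb E_h\,\mathbb D(P^{\theta_h}_{Z_{\mathcal W}}\|Q_{\theta_h}^{\otimes|\mathcal W|})\ge\Phi\big(\beta A_0-A(P_{\mathcal W})\big),\qquad\beta=\frac{b-a}{b+\epsilon}.$$

*Proof.* Let $y=\sqrt{Q_0}f$ be a unit eigenvector of $\beta A_0-A(P_{\mathcal W})$ with eigenvalue $\lambda>0$. It is orthogonal to $\sqrt{Q_0}$, whose eigenvalue is $\beta-1$. So $f$ has mean $0$ and variance $1$ under $Q_0$.

With $k=|\mathcal W|$ and $v=\mathbb E_{Q_S}[g(S)w_f(x_0,S)]$, we have $|v|^2=y^{\mathsf T}A_0y$. Define
$$G=\frac1{\sqrt k}\sum_{i\in\mathcal W}\big(f(Z_i)-\mathbb E_{Q_{\theta_h}}f\big)=V+N-\mu,$$
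where
$$V=\frac1{\sqrt k}\sum_{i\in\mathcal W}w_f(X_i,S_i),\qquad\mu=\sqrt{k/n}\;v\cdot h .$$
Given $(h,X^n,S^n)$, the remainder $N$ is a normalized sum of independent, bounded, centered variables. Moreover $\mathbb EN^2\to1-y^{\mathsf T}A(P_{\mathcal W})y$.

Under the innocent law $G$ is tight, uniformly in $h$. The inequality $P(E)\le(\mathbb D(P\|Q)+\ln2)/\ln(1/Q(E))$ transfers this to the true law. Hence $V$ is tight.

Let $V'=V\mathbf 1\{|V|\le T_0\}$ and $G'=V'+N-\mu$. The variable $V'$ is a function of $(M,K,S^{\lfloor bn\rfloor})$, whose Fisher information about $h$ is $(b+o(1))I$. Lemma 2 gives
$$\mathbb EG'^2=\mathbb E(V'-\mu)^2+\mathbb EN^2\ge\beta|v|^2+1-y^{\mathsf T}A(P_{\mathcal W})y-o(1)=1+\lambda-o(1).$$
For fixed $T_0$, the fourth moments of $G'$ are bounded, and
$$\mathbb E\min\{G^2,T\}\ge\mathbb EG'^2-\mathbb EG'^4/T-O\big(\mathbb P(|V|>T_0)\big).$$
The last constant does not depend on $T_0$. Letting $n$, $T$, and $T_0$ tend to infinity in that order,
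$$\lim_{T\to\infty}\liminf_n\mathbb E\min\{G^2,T\}\ge1+\lambda. \tag{9}$$

Now take orthonormal eigenvectors for all positive eigenvalues $\lambda_j$, with statistics $G_j$. Put $t_j=\lambda_j/(1+\lambda_j)$ and $\chi=\frac12\sum_jt_j\min\{G_j^2,T\}$. For each $h$, apply the variational inequality
$$\mathbb D(P\|Q)\ge\mathbb E_P\chi-\ln\mathbb E_Qe^\chi .$$
Under the innocent law the $G_j$ converge to independent standard Gaussians. So the last term has limit at most $-\frac12\sum_j\ln(1-t_j)=\frac12\sum_j\ln(1+\lambda_j)$. Averaging over $h$ and using (9) proves the lemma. ∎

### B. Rate Bounds

For a distribution $P$ of $(S,X)$, let $\Psi(P)$ be the largest $J$ among rules of the permitted form that induce $P$. By compactness, $\Psi$ is upper semicontinuous.

It is also concave for a fixed state marginal. For non-causal CSI in model T, this follows by adjoining a time-sharing variable to $U$. Carathéodory's theorem then reduces the alphabet while preserving $P$ and $J$. In the other cases it is concavity of mutual information.

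Fano's inequality and the standard converses [19, Ch. 7] give, uniformly in $h$,
$$\ln|\mathcal M|\le\sum_i\Psi(P^{\theta_h}_{S_i,X_i})+o(n).$$
In model TR the bound is $\sum_i\mathbb I(X_i;Y_i|S_i)$. In model T with non-causal CSI, take $U_i=(M,K,Y^{i-1},S_{i+1}^n)$, enlarged by independent randomness so that $X_i$ is a function of $(U_i,S_i)$. In the remaining cases, $U_i$ is the map $S_i\mapsto X_i$ that the encoder uses at time $i$.

Hence, for any fixed partition into windows $(an,bn]$,
$$R-\epsilon\le\sum_{\mathcal W}(b-a)\,\Psi(P_{\mathcal W}). \tag{10}$$

In model TR the encoder is deterministic, so
$$\ln(|\mathcal M||\mathcal K|)+n\mathbb H(S)\ge\mathbb I(X^n,S^n;Z^n)\ge n\mathbb H(Z)-n\mathbb H(Z|X,S)-\mathbb D(P_{Z^n}\|Q_{\theta_h}^{\otimes n}).$$
The single-letter terms are evaluated under $P^h_{(0,n]}$. Together with $\ln|\mathcal M|\le n\mathbb I(X;Y|S)+o(n)$, this gives the key inequality with $R_K+\epsilon$ in the limit. That inequality is preserved by averaging when $P_S$ and $P_Z$ are fixed, so it holds for $P_{(0,n]}$.

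### C. Upper Bounds in Theorems 1, 2, and 4

Use the single window $(0,n]$, to which Lemma 4 applies for every timing of the CSI. We obtain a $P$ with $P_Z=Q_0$, $\Psi(P)\ge R-\epsilon$, and
$$\Phi\big((1+\epsilon)^{-1}A_0-A(P)\big)\le\delta .$$
In model TR it also satisfies the key inequality up to $\epsilon$. Letting $\epsilon\to0$ and using compactness gives $R\le F(\delta)$. ∎

### D. Proof of Theorem 3 in Both Models

Let $\gamma=(C^\circ-F(0))/2$. Consider the compact set of $P$ with $P_S=Q_S$, $P_Z=Q_0$, and $\Psi(P)\ge C^\circ-\gamma$. On this set $\Phi(A_0-A(P))>0$. By uniform continuity, there are $\delta_0>0$ and $\rho\in(0,1)$ such that, on the same set,
$$\Phi(\beta A_0-A(P))\ge\delta_0\quad\text{whenever}\quad\frac{1-\rho}{1+\rho}\le\beta\le1 .$$

Let $j_0=\lfloor\delta/\delta_0\rfloor+1$ and $\epsilon\le\rho^{j_0}$. Use the windows $(\rho^jn,\rho^{j-1}n]$ for $1\le j\le j_0$, together with the initial window $(0,\rho^{j_0}n]$.

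By causality, Lemma 4 applies to each of the $j_0$ geometric windows, with $\beta\ge(1-\rho)/(1+\rho)$. Their divergences sum to at most $\delta<j_0\delta_0$ in the limit. So one of them has $\Psi(P_{\mathcal W})<C^\circ-\gamma$.

Every window has $\Psi(P_{\mathcal W})\le C^\circ$, because the key is not a constraint. By (10),
$$R-\epsilon\le C^\circ-\gamma(1-\rho)\rho^{j_0-1}\le C^\circ-\gamma(1-\rho)\rho^{\delta/\delta_0}.$$
Letting $\epsilon\to0$ completes the proof. ∎
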